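# Logical Expressiveness of Graph Neural Networks on Erdős–Rényi Graphs of Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks with global readout capture every formula of the two-variable counting logic FOC₂, and the converse is known to fail. We prove two converses on Erdős–Rényi graphs in which each color occupies a positive fraction of the nodes. Both hold uniformly over all edge probabilities. First, every first-order classifier captured by such a network, with arbitrary aggregation functions, agrees with a single FOC₂ formula on all nodes with probability tending to 1. Second, on any first-order task, networks of fixed depth that aggregate in a commutative monoid of at most $n^\delta$ bits are asymptotically no more accurate than the best of finitely many FOC₂ formulas. Here $n$ is the number of nodes, and $\delta>0$ and the formulas depend only on the task.

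## 1 Introduction

The power of Graph Neural Networks (*GNNs*) to tell nodes apart is described by the *Weisfeiler-Lehman* (*WL*) test [21, 26]. Barceló et al. [4, 5] raised the finer question of which node classifiers a single network can capture. They proved that *aggregate-combine-readout GNNs* (*ACR-GNNs*) capture every formula of FOC₂, the fragment of first-order logic (FO) with two variables and counting quantifiers. They then asked whether these are the only FO classifiers that ACR-GNNs capture [5].

Hauke and Wałęga [14] showed that they are not, since an ACR-GNN can recognize encodings of linear orders. Funk and Kojelis [10] obtained such an example with sum aggregation. They also recovered the converse when the degrees are bounded, or when aggregation ignores multiplicities above a constant (see [17] for a survey). These results leave open how far ACR-GNNs exceed FOC₂ when degrees and aggregation are unrestricted. The known separations use highly structured graphs. Does any of the additional power show on typical graphs?

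We answer this question for Erdős–Rényi graphs whose color classes have linear size. Our main result is that every FO classifier captured by an ACR-GNN agrees with one FOC₂ formula on all nodes of almost all such graphs. The same formula works for every edge probability $p=p(n)$, and there is no restriction on the functions used by the network.

Equivalence of logics almost everywhere was introduced by Hella et al. [15]. For constant $p$ our statement follows from the zero-one law [9], so its content lies in the other densities. At $p=n^{-\alpha}$ with rational $0<\alpha<1$, the zero-one law fails for FO [25]. Moreover, the WL test identifies almost every graph of this density [3, 8], so comparing typical graphs under WL gives no constraint. We show instead that a typical graph can be turned into a perfectly regular one without changing the value of a given FO sentence. On the regular graph the WL test learns nothing.

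A trained network rarely captures its target exactly, so we next consider approximation. Unrestricted ACR-GNNs can approximate every classifier at $p=n^{-\alpha}$. We prove that fixed-depth networks with sum, mean or max aggregation cannot beat FOC₂ on an FO task, at any density, unless their aggregates have polynomially many bits. Earlier lower bounds based on short messages or aggregates include those of Loukas [18] and Rosenbluth [23], which concern the worst case. Adam-Day et al. [1, 2] prove that the outputs of certain fixed networks converge on random graphs. Our networks may be chosen anew for each size and density.

## 2 Graph Neural Networks

We follow the setting of [4]. A graph $G=(V,E,c)$ is finite, simple and undirected, and $c$ assigns to each node a color from a fixed finite set Col. An *ACR-GNN* $\mathcal A$ with $L$ layers starts from the one-hot encodings $\boldsymbol x_v^{(0)}$ of the colors and computes

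$$\boldsymbol x_v^{(i)}=\mathrm{COM}^{(i)}\Big(\boldsymbol x_v^{(i-1)},\ \mathrm{AGG}^{(i)}\big(\{\!\!\{\boldsymbol x_u^{(i-1)}\mid \{u,v\}\in E\}\!\!\}\big),\ \mathrm{READ}^{(i)}\big(\{\!\!\{\boldsymbol x_u^{(i-1)}\mid u\in V\}\!\!\}\big)\Big).$$

Its output is the truth value $\mathcal A(G,v)=\mathrm{CLS}(\boldsymbol x_v^{(L)})$. All these functions are arbitrary unless we say otherwise. The network is *simple* if AGG and READ are sums and COM is a rational affine map followed by an activation function. It is *homogeneous* if all its layers are equal.

The WL colors are $\kappa_0(v)=c(v)$ and $\kappa_{i+1}(v)=(\kappa_i(v),\{\!\!\{\kappa_i(u)\mid\{u,v\}\in E\}\!\!\})$. Two graphs are *WL-equivalent* if they have the same multiset of $\kappa_i$-colors for every $i$. A classifier is *WL-invariant* if it gives the same answer on any two nodes that lie in WL-equivalent graphs and have the same $\kappa_i$-color for every $i$.

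By induction on the layers, $\mathcal A(G,v)$ depends only on $\kappa_L(v)$ and the multiset of all $\kappa_L$-colors. Hence ACR-GNNs are WL-invariant. Another induction shows that these two data determine the corresponding data in the complement graph.

## 3 ACR-GNNs and Logics

We use FO with equality, the edge relation $E$, and one unary predicate per color. The logic FOC₂ allows only two variables, but has the quantifiers $\exists^{\ge N}$. Its fragment $\mathcal{ALCQ}$ is built from the colors by Boolean operations and the construct "at least $N$ neighbors satisfy $\alpha$". A network *captures* a unary formula if the two agree on every node of every graph.

**Proposition 3.1** (Barceló et al. [4, Theorem 4.2])**.** *For every unary FOC₂ formula there is a simple homogeneous ACR-GNN that captures it.*

In particular, FOC₂ formulas are WL-invariant.

A coloring $c$ of $\{1,\dots,n\}$ is *$\gamma$-balanced* if it uses every color at least $\gamma n$ times. The random graph $\mathbb G(c,p)$ has coloring $c$ and contains each possible edge independently with probability $p$. With one color this is the usual Erdős–Rényi graph. Two classifiers are *equivalent almost everywhere* if, for every $\gamma>0$,

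$$\lim_{n\to\infty}\ \sup_{c,\,p}\ \Pr\big[\text{they differ on some node of }\mathbb G(c,p)\big]=0,$$

where $c$ ranges over the $\gamma$-balanced colorings of $n$ nodes and $p$ over all of $[0,1]$.

**Theorem 3.2.** *Every unary FO formula captured by an ACR-GNN is equivalent almost everywhere to a unary FOC₂ formula. The same holds for every WL-invariant unary FO formula.*

Together with Proposition 3.1, this says that the FO classifiers captured by ACR-GNNs are exactly the FOC₂ classifiers, up to equivalence almost everywhere. Each of them is therefore computed almost everywhere by a simple homogeneous network.

As an illustration, take $p=n^{-2/3}$ and the FO formula "$v$ lies on a triangle". A node of any color satisfies it with probability tending to $1-e^{-1/2}$. At this density an FOC₂ formula depends only on the color of the node, with probability tending to 1 (see Appendix D). So the conclusion of the theorem fails for general FO formulas.

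On the other hand, two WL rounds give distinct colors to all nodes of almost all these graphs [8]. A four-layer ACR-GNN with injective functions can thus reconstruct the graph and find its triangles. The proof must therefore use the behavior of the classifier on atypical graphs.

The proof has three steps. The first is a routine consequence of locality, and it supplies a candidate formula. Recall that the *girth* of a graph is the length of its shortest cycle.

**Proposition 3.3.** *For every unary FO formula $\varphi$ there are a number $g$ and a unary FOC₂ formula $\varphi^\circ$ such that $\varphi$ and $\varphi^\circ$ agree on all graphs of girth greater than $g$.*

If $\varphi$ is WL-invariant, so is the sentence saying that $\varphi$ and $\varphi^\circ$ differ somewhere. The second step shows that such a sentence is false on sparse random graphs, although these may have many short cycles. In the next two statements $\gamma>0$ is fixed and the bounds are uniform over $\gamma$-balanced colorings.

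**Proposition 3.4.** *Let $\theta$ be a WL-invariant FO sentence that is false on all graphs of sufficiently large girth. There is $\delta>0$, depending only on $\theta$, such that $\Pr[\mathbb G(c,p)\models\theta]\to0$ uniformly for $p\le n^{\delta-1}$.*

The main step covers the remaining densities. It gives a zero-one law at every exponent $0<\alpha<1$, including the rational ones.

**Proposition 3.5.** *Let $\theta$ be a WL-invariant FO sentence and let $0<\delta<1$. Uniformly for $n^{\delta-1}\le p\le1-n^{\delta-1}$, the probability that $\mathbb G(c,p)\models\theta$ is within $n^{-\omega(1)}$ of either 0 or 1.*

The idea is to view $\theta$ as a circuit of constant depth. By the switching lemma, its value is typically decided while a $1/\mathrm{polylog}(n)$ fraction of the edges is still free. The degrees fluctuate by much less than this, so the free edges can be used to make the graph regular between any two color classes. All graphs obtained in this way are WL-equivalent.

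Finally, the probability of $\theta$ is continuous in $p$, so it cannot pass from near 0 to near 1. This carries the conclusion of Proposition 3.4 into the denser range, and complementation handles $p$ close to 1.

## 4 FOC₂ and Approximate ACR-GNN Classifiers

We now allow the network to make mistakes. Given a target formula $\varphi$ and a distribution $\mathbb G(c,p)$, the *accuracy* $\mathrm{acc}(\mathcal C)$ of a classifier $\mathcal C$ is the probability that it agrees with $\varphi$ on a uniformly random node.

The triangle example shows that the networks must be restricted in some way. An ACR-GNN is *$s$-bit* on $n$-node graphs if each aggregation function has the form

$$\mathrm{AGG}(X)=\mathrm{out}\Big(\bigoplus_{\boldsymbol x\in X}\mathrm{in}(\boldsymbol x)\Big)$$

on those graphs, where $\oplus$ is the operation of a commutative monoid with at most $2^s$ elements. The maps in, out, COM, READ and CLS remain arbitrary.

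Sum, mean and max over $D$ coordinates with $b$-bit fixed-point entries have $s=O(D(b+\log n))$. A fixed simple network with ReLU or truncated ReLU has $s=O(\log n)$ even in exact arithmetic, because its features have a fixed common denominator and polynomial magnitude.

**Theorem 4.1.** *For every unary FO formula $\varphi$ there are $\delta>0$ and a finite set $\Psi$ of unary FOC₂ formulas with the following property. Fix $\gamma,\varepsilon>0$ and $L$, and let $n$ be sufficiently large. For every $\gamma$-balanced $c$, every $p\in[0,1]$, and every $n^\delta$-bit ACR-GNN $\mathcal A$ with $L$ layers,*

$$\mathrm{acc}(\mathcal A)\le\max_{\psi\in\Psi}\mathrm{acc}(\psi)+\varepsilon .$$

The network may depend on $n$, $c$ and $p$. By Proposition 3.1, finitely many simple homogeneous networks are thus asymptotically optimal among all these networks. The core of the proof is the following bound, in which the depth may also grow.

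**Proposition 4.2.** *For every unary FO formula $\varphi$ and every $\gamma>0$ there is $C$ such that the following holds for all large $n$. Let $c$ be $\gamma$-balanced, let $0<p<1$, and put $d=n\min(p,1-p)$. For all $L,s\ge1$, the accuracy of an $s$-bit ACR-GNN with $L$ layers exceeds that of the best function of the node's color by at most $L(\log n)^C(s/d)^{1/3}$.*

The proof views the network as a communication protocol. It removes one round at a time by perturbing the graph so slightly that $\varphi$ rarely changes.

## 5 Final Remarks

Both theorems concern independent edges with a common probability and color classes of linear size. They do not cover rare colors, such as the few blue nodes in the experiments of [4]. Theorem 4.1 also requires aggregates that can be computed in parts and merged. We do not know whether it holds for every aggregation function with a short output. It would also be interesting to extend Theorem 3.2 to higher-order GNNs, for which regular graphs are no longer indistinguishable.

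## A Proof of Proposition 3.3

The *$r$-ball* of $v$ is the subgraph induced by the nodes within distance $r$ of $v$. A formula $\chi(v)$ is *$r$-local* if its quantifiers are relativized to this ball. A *basic local sentence* says that there are $m$ nodes, pairwise at distance greater than $2r$, that satisfy an $r$-local formula $\chi$. By Gaifman's theorem [11], every unary FO formula is equivalent to a Boolean combination of local formulas and basic local sentences. For sentences, the latter suffice.

Fix $q\ge1$. The *shape* of a rooted colored tree is defined recursively as the color of its root together with the number of child subtrees of each shape, capped at $q$. There are finitely many shapes of each height. We use the following standard consequence of the Ehrenfeucht–Fraïssé game.

**Observation A.1.** Formulas of quantifier rank at most $q$ cannot detect a change to the trees attached at a node, provided the capped number of trees of each shape is preserved and no free variable is assigned inside them. The same holds for changes to the components of a forest, each rooted arbitrarily.

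Indeed, at most $q$ trees are entered in a game of $q$ rounds, and each can be matched with an unused tree of the same shape.

**Local formulas.** Put $\mathrm{tp}_0(v)=c(v)$. Let $\mathrm{tp}_{j+1}(v)$ consist of $\mathrm{tp}_j(v)$ and the number of neighbors with each value of $\mathrm{tp}_j$, capped at $q+1$. Each $\mathrm{tp}_j$ has finitely many values, all definable in $\mathcal{ALCQ}$.

Let $T_j(u)$ be the tree of non-backtracking walks of length at most $j$ from $u$. For a neighbor $v$ of $u$, let $T_j(u\setminus v)$ be this tree without the branch through $v$. By induction on $j$, the shape of $T_j(u\setminus v)$ is determined by $\mathrm{tp}_j(u)$ and $\mathrm{tp}_j(v)$. Its child subtrees are the trees $T_{j-1}(w\setminus u)$ for the neighbors $w\ne v$, and removing $v$ from counts capped at $q+1$ still determines the counts capped at $q$.

It follows that $\mathrm{tp}_r(v)$ determines the shape of $T_r(v)$. Take $q$ at least the quantifier rank of an $r$-local formula $\chi$. Then some $\mathcal{ALCQ}$ formula $\chi^\circ$ agrees with $\chi$ at every node whose $r$-ball is a tree. If the girth exceeds $2r+1$, this includes all nodes.

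**Basic local sentences.** Let $\beta$ have parameters $m,r,\chi$. Put $\Delta=m(4r+1)$, and let $G$ have girth greater than $2\Delta$. Let $P$ be the set defined by $\chi^\circ$, and let $H$ be induced by the nodes within distance $r$ of $P$. Membership in $H$ is definable in $\mathcal{ALCQ}$. Two nodes of $P$ are within distance $2r$ in $G$ exactly when they are so in $H$. Thus $\beta$ is an FO property of $(H,P)$, and we let $q$ be its quantifier rank as such.

Suppose $H$ has a shortest path of length $\Delta$. Choose $m$ nodes on it, spaced $4r+1$ apart, and a node of $P$ within distance $r$ of each. These witness $\beta$. So if $\beta$ fails, every component of $H$ has diameter less than $\Delta$, and by the girth assumption it is a tree.

Now delete from $H$, in rounds, all nodes of current degree at most 1. The *level* of a node is the round in which it is deleted. Each fixed level is definable in $\mathcal{ALCQ}$. If some node survives $\Delta$ rounds, then $\beta$ holds by the previous paragraph.

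Otherwise $H$ is a forest, and each node has at most one neighbor of equal or higher level. Each component has at its top either one node or two adjacent nodes of equal level. Regard the $H$-neighbors of lower level as children, and membership in $P$ as part of the color. By induction on the level, the shape of the subtree below a node is definable in $\mathcal{ALCQ}$.

Classify each component by the shape, or the unordered pair of shapes, at its top. Counting top nodes up to $2q$ gives the number of components in each class, capped at $q$. By Observation A.1 these numbers determine $\beta$.

Hence $\beta$ agrees on $G$ with a fixed Boolean combination $\beta^\circ$ of sentences $\exists^{\ge N}x\,\alpha(x)$, with $\alpha$ in $\mathcal{ALCQ}$. Replacing each $\chi$ and $\beta$ by $\chi^\circ$ and $\beta^\circ$ in the Gaifman form of $\varphi$ gives $\varphi^\circ$. □

## B Proof of Proposition 3.4

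We consider sequences of $\gamma$-balanced colorings and edge probabilities, with $n\to\infty$. We write $d=np$, and *a.a.s.* for "with probability tending to 1". Disjoint union is written $+$, and $M\cdot U$ denotes $M$ disjoint copies of $U$.

Fix a finite set $\mathcal B$ of basic local sentences. Let $r,q,m\ge1$ bound their radii, the quantifier ranks of their local formulas, and their numbers of witnesses. Fix $g\ge2r+1$, and call a cycle *short* if its length is at most $g$. Let $\mathrm{Cyc}(G)$ be the subgraph induced by the nodes within distance $3r$ of a short cycle. Let $G_0$ be obtained from $G$ by deleting one edge of each short cycle.

The next lemma follows the classical analysis of sparse random graphs by trees and unicyclic neighborhoods [19, 25].

**Lemma B.1.** *There are $\delta>0$, a forest $F$ and a graph $U$, all independent of $\gamma$, such that the following hold for $G=\mathbb G(c,p)$.*

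1. *Suppose $d$ tends to a positive constant. Then a.a.s. every component of $\mathrm{Cyc}(G)$ is unicyclic, and $G$ agrees on $\mathcal B$ with $F+\mathrm{Cyc}(G)+W$ for every graph $W$ of girth greater than $g$.*
2. *Suppose $d\to\infty$ and $d\le n^\delta$. Then a.a.s. $G$ agrees on $\mathcal B$ with $G_0+M\cdot U$ for all $M\ge1$. Each $\beta\in\mathcal B$ either holds a.a.s., or a.a.s. has the same value in $G$ and $G_0$. Every fixed $\mathcal{ALCQ}$ formula a.a.s. defines the same set in $G$ and $G_0$.*

*Proof.* Put $\delta=1/(10g+2)$. The expected number of subgraphs with $j$ nodes and $j+1$ edges is $O(d^{j+1}/n)$. So a.a.s. no subgraph on at most $10g$ nodes has more edges than nodes. We call such a graph *separated*. In a separated graph every $r$-ball has at most one cycle, and the components of $\mathrm{Cyc}(G)$ are unicyclic. The *type* of a node is the set of formulas of rank at most $q$ that it satisfies in its $r$-ball. There are finitely many types.

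*Part 1.* For each type realized by a ball that is a tree, put $m$ copies of one such tree into $F$. A.a.s. $G$ contains $F$ as a union of components, by the usual second-moment argument [16].

Let $\beta\in\mathcal B$ have local formula $\chi$. If $\chi$ holds in one of these types, then $\beta$ holds in both graphs. Otherwise, in either graph, every node satisfying $\chi$ has a cycle in its $r$-ball and so is within distance $r$ of a short cycle. Such nodes have the same $2r$-balls in $G$ and in $\mathrm{Cyc}(G)$. Thus $\beta$ has the same value in both graphs.

*Part 2.* For all fixed $R$ and $Q$, the following holds a.a.s.:

$$\text{every node within distance $R$ of a short cycle has at least $Q$ neighbors of each color.}\tag{1}$$

Indeed, the expected number of short cycles together with a path to a violating node is at most $d^{O(1)}e^{-\gamma d/2}$.

Call an $r$-ball *generic* if it has at most one cycle and each node at distance less than $r$ from the center has at least $q+3$ neighbors of each color. Its *core* is the colored subgraph consisting of the center, the cycle if there is one, and the path between them. There are finitely many cores, and their degrees are at most 3.

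The rest of a generic ball consists of trees attached to the core. Each core node at distance less than $r$ from the center carries at least $q$ trees with each root color. The shape of such a tree depends only on its root's color and distance from the center. By Observation A.1, the core determines the type. We call the resulting types *generic*.

A.a.s. each generic type occurs at $m$ nodes pairwise more than $2r$ apart. If the core is a single node, take $m$ random nodes of its color. They are a.a.s. far apart and have generic tree balls, since $d\to\infty$ and $d^{2r+1}/n\to0$. If the core has a cycle, it has $m$ disjoint copies a.a.s. by the second-moment method, because none of its subgraphs has more edges than nodes [16]. By (1) and separation, the centers of these copies are far apart and have generic balls with that core.

Let $U$ be one outcome of the random graph with equal color classes and $d=\log^2n$, for some large $n$. We choose it to be separated, to have the property just proved, and to give every node at least $q+3$ neighbors of each color. All balls of $U$ are then generic.

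Let $\beta\in\mathcal B$ have local formula $\chi$. If $\chi$ holds in a generic type, then $\beta$ holds in $G_0+M\cdot U$ and a.a.s. in $G$. Otherwise $\chi$ holds nowhere in $U$. Consider the nodes within distance $2r$ of a short cycle of $G$. Each node loses at most one edge in $G_0$, so by (1) their balls are generic in both $G$ and $G_0$, and they do not satisfy $\chi$. All other nodes have the same $2r$-ball in $G$ and $G_0$. Hence $\beta$ has the same value in $G$, $G_0$ and $G_0+M\cdot U$.

Finally, let $\alpha$ be an $\mathcal{ALCQ}$ formula of depth $j$ with thresholds at most $Q$. If all nodes within distance $j$ of $v$ have at least $Q$ neighbors of each color, then by induction $\alpha(v)$ depends only on $c(v)$. By (1), this applies in both $G$ and $G_0$ to the nodes within distance $j$ of a short cycle of $G$. The other nodes have unchanged $j$-balls. □

An *$M$-fold cover* of a graph replaces each node by $M$ copies of the same color, and each edge by a perfect matching between the copies of its ends. Every copy has the WL colors of its original. So any two $M$-fold covers of a graph are WL-equivalent, and they remain so when the same graph is added to both.

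Every graph has covers of arbitrarily large girth. To see this, index the copies by $\mathbb Z_2^E$ and let the matching over an edge $e$ flip coordinate $e$. A cycle in this cover projects to a closed non-backtracking walk that uses each edge an even number of times. The girth therefore at least doubles, and we can iterate.

We now prove the proposition. Let $\mathcal B$ consist of the basic local sentences of $\theta$, and take $g\ge2r+1$ so large that $\theta$ is false on graphs of girth greater than $g$. Take $\delta$ from Lemma B.1. By passing to subsequences, it suffices to treat three cases.

*Case 1: $d\to0$.* Then $G$ is a.a.s. a forest, so $\theta$ is false.

*Case 2: $d$ tends to a positive constant.* Write $C=\mathrm{Cyc}(G)$. Its components are unicyclic, so for every $M$ it has an $M$-fold cover $C_M$ in which each cycle becomes $M$ times longer. By the lemma, $\theta$ a.a.s. has the same value on $G$ and on $F+C+C_g$. Since $C+C_g$ is a $(g+1)$-fold cover of $C$, this last graph is WL-equivalent to $F+C_{g+1}$. There $\theta$ is false.

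*Case 3: $d\to\infty$ and $d\le n^\delta$.* Let $\widetilde U$ be a cover of $U$ of girth greater than $g$, say $M$-fold. By the lemma, $\theta$ a.a.s. has the same value on $G$ and on $G_0+M\cdot U$. This graph is WL-equivalent to $G_0+\widetilde U$, where $\theta$ is false. □

## C Proof of Proposition 3.5

We use the following form of Håstad's switching lemma. A *$\tau$-random restriction* leaves each variable free with probability $\tau$ and otherwise fixes it to a uniform bit, independently.

**Theorem C.1** ([13, 24]; see also [12])**.** *Let $f$ be computed by an unbounded fan-in Boolean formula of size $S\ge2$ and constant depth. There is $\lambda=(\log S)^{O(1)}$, with constants depending only on the depth, such that for all $\tau\in[0,1]$ and integers $t\ge1$, a $\tau$-random restriction of $f$ has decision-tree depth at least $t$ with probability at most $(\tau\lambda)^t$.*

For $p\le1/2$, a *$(p,\tau)$-restriction* first fixes each variable to 0 with probability $1-2p$, and then applies a $\tau$-random restriction to the others. A variable is thus free with probability $2p\tau$ and fixed to 1 with probability $p(1-\tau)$. Filling the free variables with uniform bits gives independent Bernoulli($p$) bits. The first stage increases neither size nor depth, so Theorem C.1 still applies when that stage is used on some or all of the variables.

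We also need a criterion for realizing prescribed degrees. Let $e(S,T)$ be the number of edges from $S$ to $T$.

**Lemma C.2.** *Consider a bipartite graph with sides $A,B$ of size $\ell$ and minimum degree at least $0.98h$. Suppose that*

$$e(S,T)\le h|S||T|/\ell+0.01h\max(|S|,|T|)\qquad\text{for all }S\subseteq A,\ T\subseteq B.\tag{2}$$

*Give each node an integer demand in $[h/8,h/4]$, with equal totals on the two sides. Then some subgraph has exactly these degrees.*

*Proof.* Let $a(\cdot)$ denote total demand. By the max-flow min-cut theorem and integrality, it suffices to show that for all $S\subseteq A$ and $T\subseteq B$,

$$e(S,T)\ \ge\ a(S)-a(B\setminus T)\ =\ a(T)-a(A\setminus S).$$

By symmetry assume $|S|\le|T|$. Put $x=|S|$ and $y=|B\setminus T|$, so that $x+y\le\ell$. If $y\ge2x$, the right side is at most $hx/4-hy/8\le0$. Otherwise $y<2\ell/3$, and (2) applied to $S$ and $B\setminus T$ gives

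$$e(S,T)\ge0.98hx-\tfrac23hx-0.02hx\ge hx/4\ge a(S).\qquad\square$$

We now prove the proposition. Complementation preserves FO-definability and WL-invariance, so we assume $p\le1/2$. Let $n_a$ be the number of nodes of color $a$.

**The restriction.** Divisibility may rule out a regular graph with the given class sizes, so we make the node set variable too. Take $2n_a$ potential nodes of each color $a$. Introduce a variable for each node, saying whether it is present, and a variable for each pair, saying whether it is an edge. Let $f$ be the value of $\theta$ on the graph induced by the present nodes. Expanding the quantifiers gives a formula for $f$ of constant depth and size $n^{O(1)}$. Let $\lambda=(\log n)^{O(1)}$ be as in Theorem C.1, with $\lambda\ge1$, and put

$$\tau=\frac1{2\lambda},\qquad t=\lceil\log^2n\rceil,\qquad \ell=2\lceil n^{1-\delta/2}\rceil,\qquad h=\ell p\tau,\qquad p_1=p(1-\tau).$$

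Note that $\ell p\tau^2\ge n^{\delta/3}$ for large $n$.

Apply a $\tau$-random restriction to the node variables and an independent $(p,\tau)$-restriction to the pair variables. Except with probability $2^{-t}$, the restricted function has a decision tree of depth less than $t$. Orient each free pair uniformly and independently, and call the result an *arc*. Each ordered pair is an arc with probability $p\tau$.

**Choosing the nodes.** By Chernoff's bound, except with probability $\exp(-n^{\Omega(1)})$, each color $a$ has at most $n_a(1-\tau/2)$ nodes fixed to be present, and at least $n_a(1+\tau/2)$ nodes that are present or free. Put $N_a=\ell\lfloor n_a/\ell\rfloor$. For large $n$ we have $\ell+t\le\tau\gamma n/2$. So every assignment $\xi$ to at most $t$ free node variables extends to one with exactly $N_a$ present nodes of each color $a$.

For each $\xi$, choose such an extension, and partition its present nodes into monochromatic *cells* of size $\ell$. We make these choices without looking at the pair variables. There are at most $(4n+1)^t$ assignments $\xi$.

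**Properties of the cells.** Except with probability $\exp(-n^{\Omega(1)})$, the following hold for every $\xi$ and every ordered pair $(A,B)$ of its cells, including $A=B$.

(i) At every node of $A$, the number of pairs into $B$ that are fixed to 1 is within $h/100$ of $\ell p_1$.

(ii) Every node of $A$ has at least $0.99h$ arcs to $B$ and at least $0.99h$ arcs from $B$.

(iii) The arcs from $A$ to $B$ satisfy (2).

Each count is a sum of independent indicators, one for each unordered pair. By Chernoff's bound, an instance of (i) or (ii) fails with probability $\exp(-\Omega(\ell p\tau^2))$. For (iii), there are at most $(\ell+1)^{2j}$ choices of $S,T$ with $\max(|S|,|T|)=j$. For each of them the mean count is at most $h|S||T|/\ell\le hj$, so (2) fails with probability $\exp(-\Omega(hj))$. Since $t\log n$ is polylogarithmic, a union bound proves the claim.

**Completing to a regular graph.** Suppose that none of the exceptional events occurs, and consider any input $x$ extending the restriction. Follow the decision tree on $x$, and fix the variables it queries to their values in $x$. Every completion of the variables that remain free now gives $f$ the value $f(x)$. We construct a particular completion.

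Let $\xi$ record the queried node variables, and use the node set and cells chosen for $\xi$. Discard the queried arcs, and count those with value 1 as fixed edges. For large $n$ we have $t\le h/100$. Thus (i) holds with $h/50$ in place of $h/100$, (ii) holds with $0.98h$, and (iii) still holds. Put

$$D=\lfloor\ell p_1+3h/16\rfloor,\qquad D'=\lfloor\ell p_1+3h/8\rfloor .$$

For distinct cells $A,B$, give each node the demand $D$ minus its number of fixed edges to the other cell. These demands lie in $[h/8,h/4]$ and have equal totals on the two sides. Lemma C.2 selects arcs from $A$ to $B$ that meet them.

Inside a cell $A$, give each node the demand $D'$ minus its number of fixed edges within $A$. Since $\ell$ is even, the total demand is even, and so is the number of odd demands. We can therefore split every demand into an out-demand and an in-demand that differ by at most 1, in such a way that the two totals are equal. Both parts lie in $[h/8,h/4]$. Apply Lemma C.2 to two copies of $A$ joined by the arcs. Each pair carries at most one arc, so the selected arcs give distinct edges and meet the original demands.

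Set the selected pairs to 1 and all other free pairs to 0. Every node now has $D'$ neighbors in its own cell and $D$ in each other cell. A node of color $a$ thus has exactly $DN_b/\ell$ neighbors of each color $b\ne a$, and exactly $D(N_a/\ell-1)+D'$ neighbors of color $a$.

These numbers and the sizes $N_a$ depend only on $\theta$, $\delta$, $c$ and $p$. By induction on the rounds, all graphs with these parameters are WL-equivalent. Hence $\theta$ has one value $z$ on all of them, and $f(x)=z$.

**Conclusion.** For uniform node bits and Bernoulli($p$) pair bits, we have shown that

$$\Pr[f\ne z]\le2^{-t}+\exp(-n^{\Omega(1)})=n^{-\omega(1)}.$$

Condition on exactly $n_a$ nodes of each color $a$ being present. This event has probability at least $(2n+1)^{-|\mathrm{Col}|}$, so the conditional error is still $n^{-\omega(1)}$. The conditional graph is distributed as $\mathbb G(c,p)$, up to renaming its nodes. □

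## D Proof of Theorem 3.2

Let $\varphi$ be WL-invariant, and let $\psi_1=\varphi^\circ$ be given by Proposition 3.3. The sentence $\theta=\exists v\,\neg(\varphi(v)\leftrightarrow\psi_1(v))$ is WL-invariant and false on graphs of large girth. Take $\delta\in(0,1)$ from Proposition 3.4.

Fix a large $n$ and a $\gamma$-balanced $c$. The function $p\mapsto\Pr[\mathbb G(c,p)\models\theta]$ is a polynomial, and its value at $n^{\delta-1}$ is below $1/3$. By Proposition 3.5 it avoids $[1/3,2/3]$ on the interval $[n^{\delta-1},1-n^{\delta-1}]$. It therefore stays below $1/3$ there, and the same proposition shows that it is $n^{-\omega(1)}$.

In particular, $\psi_1$ a.a.s. agrees with $\varphi$ on all nodes, uniformly for $p\le1/2$. Applying this argument to complement graphs gives an FOC₂ formula $\psi_2$ with the same property for $p\ge1/2$. It remains to merge the two formulas.

Let $Q\ge1$ bound the counting thresholds in $\psi_1$ and $\psi_2$. Call a graph *rich* if every node has at least $Q$ neighbors of each color and at least $Q$ non-neighbors of each color, not counting itself.

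On rich graphs, each unary FOC₂ formula with thresholds at most $Q$ is equivalent to a fixed Boolean combination of colors. We prove this by induction. In a subformula $\exists^{\ge N}y\,\eta(x,y)$, the value of $\eta$ depends only on the two colors and on whether the nodes are equal, adjacent, or distinct and non-adjacent. Every case with $y\ne x$ occurs at least $Q$ times, so the value of the subformula depends only on $c(x)$.

The graph $\mathbb G(c,1/2)$ is a.a.s. rich, and a.a.s. both $\psi_1$ and $\psi_2$ agree with $\varphi$ on it. Hence $\psi_1$ and $\psi_2$ agree on all rich graphs. Let $\sigma$ be the FOC₂ sentence saying that every node has at least $Q$ non-neighbors of each color, not counting itself. Define

$$\psi=(\sigma\wedge\psi_1)\vee(\neg\sigma\wedge\psi_2).$$

For $p\le1/2$ the sentence $\sigma$ holds a.a.s., so $\psi$ agrees with $\psi_1$. For $p\ge1/2$, a.a.s. every node has at least $Q$ neighbors of each color. Then either $\sigma$ fails or the graph is rich, and in both cases $\psi$ agrees with $\psi_2$. All estimates are uniform in $c$ and $p$, and $\psi$ does not depend on $\gamma$. □

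## E Proof of Proposition 4.2

The argument combines Marton's sequential coupling [20] with a hybrid argument in the spirit of O'Donnell et al. [22].

Let $X$ be the vector of edge indicators. If $p>1/2$, use non-edge indicators instead and replace $p$ by $1-p$. Thus $p\le1/2$ and $d=np$. Let $f_v(X)$ be the value of $\varphi$ at $v$. Theorem C.1 applies to all $f_v$ with a common $\lambda=(\log n)^{O(1)}$, where $\lambda\ge1$. We may assume $s\le d$, and we put $k=\lceil(d/s)^{1/3}\rceil$. In all probabilities below, $v$ is an independent uniform node.

**Influences.** Write $Y^e$ for $Y$ with coordinate $e$ flipped. For $Y$ distributed as $X$, let $w_e=\Pr[f_v(Y)\ne f_v(Y^e)]$. As $\tau\to0$ with $n$ fixed, a $(p,\tau)$-restriction leaves $f_v$ non-constant with probability $2p\tau\sum_ew_e+O(\tau^2)$. Theorem C.1 with $t=1$ therefore gives $\sum_ew_e\le\lambda/(2p)$.

By symmetry, $w_e$ depends only on the colors of the ends of $e$. For large $n$, each pair of colors occurs on at least $\gamma^2n^2/4$ pairs of nodes. Hence

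$$w_e\le\frac{2\lambda}{\gamma^2nd}\qquad\text{for every }e.\tag{3}$$

**A partition of the pairs.** Call $(X,Y)$ *linear at $v$* if

$$f_v(X)-f_v(Y)=\sum_{e:\,X_e\ne Y_e}\big(f_v(Y^e)-f_v(Y)\big).\tag{4}$$

This holds whenever $f_v$ has decision-tree depth at most 1 on the smallest subcube containing $X$ and $Y$.

Assign every coordinate independently to a uniform one of $k$ blocks, and obtain $Y$ from $X$ by resampling block $i$. The smallest subcube containing $X$ and $Y$ is then a $(p,\tau)$-restriction with $\tau=(1-p)/k$. By Theorem C.1 with $t=2$, equation (4) fails with probability at most $(\lambda/k)^2$. By averaging, we can fix a partition such that $\sum_i\eta_i\le\lambda^2/k$, where $\eta_i$ is the probability that (4) fails when block $i$ is resampled.

**Networks as protocols.** Give block $i$ of $X$ to player $i$. In each round, all players simultaneously write on a public board, each choosing among at most $2^{ns}$ messages. At the end, a label for every node is computed from the board.

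An $s$-bit ACR-GNN with $L$ layers gives such a protocol with $L$ rounds. Suppose the board determines all the current features. Each player writes, for every node, the monoid sum over the incident edges in that player's block. The board then determines all aggregates, and hence all features of the next layer.

**Decoupling a message.** Consider a player with input $Z=(Z_1,\dots,Z_N)$ and first message $M$. We generate $(M,Z)$ as follows. Draw $M$ from its marginal distribution, and independently draw uniform numbers $u_1,\dots,u_N\in[0,1]$. Successively set

$$Z_j=\mathbf 1[u_j\le\pi_j],\qquad\text{where }\pi_j=\Pr[Z_j=1\mid M,Z_1,\dots,Z_{j-1}].$$

Also set $Z'_j=\mathbf 1[u_j\le p]$. Then $Z'$ has the same distribution as $Z$ and is independent of $M$.

Let $K_j$ be the Kullback–Leibler divergence of Bernoulli($\pi_j$) from Bernoulli($p$). The chain rule gives $\sum_j\mathbb EK_j=I(M;Z)\le ns$. The standard bound $K_j\ge(\sqrt{\pi_j}-\sqrt p)^2$ gives $(\pi_j-p)^2\le2(\pi_j+p)K_j$. Since $\mathbb E\pi_j=p$, the Cauchy–Schwarz inequality yields

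$$\mathbb E\,|\{j: Z_j\ne Z'_j\}|=\sum_j\mathbb E|\pi_j-p|\le2\sqrt{Np\cdot ns}.$$

Perform this construction independently for all players. We obtain a vector $X'$ that is distributed as $X$ and is independent of the whole first round. The block sizes sum to at most $n^2$, so $X$ and $X'$ differ in at most $2n\sqrt{kds}$ coordinates in expectation.

**The labels rarely change.** Let $X^{(i)}$ agree with $X$ on the first $i$ blocks and with $X'$ on the others. Let $Y^{(i)}$ be obtained from $X^{(i)}$ by resampling block $i$ afresh. Each of the pairs $(X^{(i)},Y^{(i)})$ and $(X^{(i-1)},Y^{(i)})$ fails to be linear with probability $\eta_i$.

Suppose both pairs are linear and $f_v(X^{(i)})\ne f_v(X^{(i-1)})$. Subtracting the two instances of (4), we find a coordinate $e$ in block $i$ such that $X_e\ne X'_e$ and flipping $e$ changes $f_v(Y^{(i)})$. These two events are independent, because $Y^{(i)}$ is independent of player $i$'s coupling. The second has probability $w_e$. Summing over the blocks and using (3), we obtain

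$$\Pr[f_v(X)\ne f_v(X')]\ \le\ \frac{2\lambda^2}{k}+\frac{4\lambda}{\gamma^2}\sqrt{\frac{ks}{d}}\ =:\ \zeta .$$

By the choice of $k$, we have $\zeta\le(\log n)^C(s/d)^{1/3}$ for a suitable $C$.

**Eliminating a round.** From a deterministic protocol with $j$ rounds we build one with $j-1$ rounds. On input $X'$, the players draw the first-round messages using public randomness. Each player privately samples a block of $X$ from its conditional distribution given that player's message and block of $X'$. They then run the remaining rounds on $X$.

Since $X'$ is independent of the first-round messages, this reproduces the joint distribution constructed above. The accuracy for the labels $f_v(X')$ is therefore at least the original accuracy minus $\zeta$. By averaging, the randomness can be fixed without lowering it.

After $L$ eliminations, each node receives a label that does not depend on the edges. By symmetry, some optimal labeling of this kind is a function of the color. The total loss is at most $L\zeta$. □

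## F Proof of Theorem 4.1

Write $\varphi$ in Gaifman form as $\Phi(\bar\chi(v),\bar\beta)$. Here $\Phi$ is a Boolean function, $\bar\chi$ is a tuple of local formulas, and $\bar\beta$ is a tuple of basic local sentences. Let $r\ge1$ bound all the radii. Take $\bar\chi^\circ$ and $\bar\beta^\circ$ from Appendix A, and take $g\ge2r+1$ large enough for the equivalences proved there.

Let $\Psi$ contain, up to equivalence, all Boolean combinations of the colors, $\bar\chi^\circ$ and $\bar\beta^\circ$. Add the formulas obtained by carrying out the same construction on complement graphs. Let $\delta_0$ be the smaller of the exponents given by Lemma B.1 for the two constructions, and put $\delta=\delta_0/2$.

If $n\min(p,1-p)\ge n^{\delta_0}$, the claim follows from Proposition 4.2. For the other densities we use only that $\mathcal A(G,v)$ is determined by $\kappa_L(v)$ and the multiset of $\kappa_L$-colors. This property is preserved by complementation, so we assume $d=np\le n^{\delta_0}$.

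The $r$-ball of a random node is then a.a.s. a tree, so a.a.s. $\bar\chi(v)=\bar\chi^\circ(v)$. By passing to subsequences, we may assume that the color proportions converge and that one of the following cases holds.

*Case 1: $d\to0$.* The graph is a.a.s. a forest. Hence $\Phi(\bar\chi^\circ,\bar\beta^\circ)$ has accuracy $1-o(1)$.

*Case 2: $d\to\infty$.* By Lemma B.1, each $\beta$ either holds a.a.s. or a.a.s. satisfies

$$\beta(G)=\beta(G_0)=\beta^\circ(G_0)=\beta^\circ(G).$$

The last equality holds because $\beta^\circ$ only counts nodes satisfying $\mathcal{ALCQ}$ formulas. Replacing each $\beta$ by true or by $\beta^\circ$ accordingly, and $\bar\chi$ by $\bar\chi^\circ$, gives a member of $\Psi$ with accuracy $1-o(1)$.

*Case 3: $d$ tends to a positive constant.* Increase $L$ so that $L\ge r$. Then $\kappa_L(v)$ determines $\bar\chi^\circ(v)$. Let $\boldsymbol\kappa=(\kappa_L(u))_{u\le n}$.

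We show below that the isomorphism type of $\mathrm{Cyc}(G)$ is asymptotically independent of $\boldsymbol\kappa$, in total variation. By Lemma B.1 this type a.a.s. determines $\bar\beta$, so $\bar\beta$ is asymptotically independent of $\boldsymbol\kappa$ too. Both $\mathcal A(G,v)$ and $\bar\chi^\circ(v)$ are functions of $(\boldsymbol\kappa,v)$. Therefore

$$\mathrm{acc}(\mathcal A)\le\sum_{\bar b}\Pr[\bar\chi^\circ(v)=\bar b]\ \max_y\Pr[\Phi(\bar b,\bar\beta)=y]+o(1).$$

The Boolean function of $\bar\chi^\circ$ that picks a maximizing $y$ belongs to $\Psi$ and attains this bound up to $o(1)$.

It remains to prove the independence. We use a configuration model with classes, as in [6, 7]. Fix $\eta>0$. The expected number of nodes within any fixed distance of a short cycle is bounded. Hence there is a finite set $\Gamma$ of $\kappa_L$-colors such that, with probability at least $1-\eta$, all nodes of $\mathrm{Cyc}(G)$ have their colors in $\Gamma$. Let $H$ be induced by the nodes with colors in $\Gamma$. On this event $\mathrm{Cyc}(H)=\mathrm{Cyc}(G)$.

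Reveal $\boldsymbol\kappa$ and all edges with an end outside $H$. Label each node of $H$ by its $\kappa_L$-color and its number of unrevealed neighbors in each $\kappa_{L-1}$-class. By induction on the rounds, every simple graph on the nodes of $H$ with these numbers reproduces $\boldsymbol\kappa$ when the revealed edges are added. All these graphs have the same number of edges, so $H$ is conditionally uniform among them.

There are finitely many possible labels, and the label of $u$ is determined by $\kappa_{L+1}(u)$. The graph $G$ converges locally in probability to a colored Poisson Galton–Watson tree, in which every finite colored tree has positive probability. Every $\kappa_{L+1}$-color is realized in a finite tree. Hence the frequency of each possible label converges in probability to a positive constant.

Sample $H$ by matching half-edges uniformly for each unordered pair of $\kappa_{L-1}$-classes, and then conditioning on the result being simple. The degrees are bounded, and each matching is either empty or of linear size. Before conditioning, a fixed labeled multigraph with $i$ nodes and $j$ edges therefore has $(C+o(1))n^{i-j}$ copies in expectation, where $C$ depends only on that multigraph and the limiting frequencies.

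For each of the finitely many labeled unicyclic neighborhoods of radius $3r$, count the cycles of length $1,\dots,g$ that have this neighborhood. Configurations in which two such neighborhoods overlap, or one has an extra edge, have $j>i$ and contribute $o(1)$. The contributions of disjoint copies factorize in the limit. By the method of factorial moments, the counts converge jointly to independent Poisson variables whose means depend only on the limiting frequencies.

Simplicity means that there is no cycle of length 1 or 2, and this event has positive limiting probability. Conditioning on it leaves the other Poisson limits unchanged. Thus the conditional law of the isomorphism type of $\mathrm{Cyc}(H)$, given everything revealed, converges in probability to a fixed law.

It follows that the joint law of $\boldsymbol\kappa$ and the type of $\mathrm{Cyc}(G)$ is within $2\eta+o(1)$ of the product of its marginals. Since $\eta$ was arbitrary, the two are asymptotically independent. □
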